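\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{hypo}[theo]{Hypotheses}
\newtheorem{remk}[theo]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=\textnormal{(\alph*)},ref=(\alph*),leftmargin=*}

\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diverg}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\mathbf d}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Reciprocal minimal-time mean field games]{Reciprocal minimal-time mean field games:\\ an entropy identity and the local Wardrop limit}
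\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study first-order minimal-time mean field games in which agents with possibly different destinations enter a compact space at a prescribed rate. We call the game reciprocal when the logarithm of the maximal speed is the first variation of a functional of the distribution of agents. Every equilibrium of such a game satisfies an exact entropy identity, which bounds the time derivative of the value function independently of the range of the interaction.

We draw two consequences. For a constant demand spread over the space, the long-time limits of the speed field of any equilibrium with bounded mass are stationary, without any monotonicity assumption. Next, we consider a Lipschitz domain of $\R^d$ where every population has origins almost everywhere, and take as speed a local geometric mean of a nonincreasing speed--density law that is bounded away from zero and has an increasing flux. As the demand is slowed down and the interaction range vanishes, with no relation between the two parameters, all equilibria converge, in time average, to the continuous Wardrop equilibrium. Periodic examples show that the long-time result needs both reciprocity and a spread demand.
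\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean field games (MFGs), due to Lasry and Lions \cite{LL} and to Huang, Malham\'e, and Caines \cite{HMC}, describe Nash equilibria of a continuum of small rational agents. In the minimal-time MFGs of Mazanti and Santambrogio \cite{MS}, each agent tries to reach an exit as early as possible, and the crowd $m_t$ acts only through a speed limit $K(m_t,x)$. Equilibria exist when $K$ is nonlocal \cite{MS}, and the theory now includes exit costs, state constraints, and several populations \cite{DM,SM1,SM2,Maz}.

Behind these games lies a local model, in which the speed limit is a function $g$ of the density $\rho$. It is an anticipating version of Hughes' model \cite{Hughes}. With agents entering at a rate $\mu_t$ and with $\varphi$ denoting the remaining travel time, it reads
\begin{equation}\label{Local}
\partial_t\rho+\diverg(\rho v)=\mu_t,\qquad v=-g(\rho)\frac{\nabla\varphi}{|\nabla\varphi|},\qquad -\partial_t\varphi+g(\rho)|\nabla\varphi|=1.
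\end{equation}
Systems of this type are used in transportation science as predictive models of urban traffic \cite{Jiang,Du}. Local couplings were treated in \cite{DMS} in the presence of diffusion. Without diffusion, the regularity estimates of \cite{MS} degenerate when the interaction range tends to zero. Moreover, the usual monotonicity condition fails \cite{DMS}, and equilibria need not be unique \cite{MS,SM1}.

The static theory is much better understood. Wardrop equilibria \cite{Wardrop} minimize a convex functional \cite{BMW}, and Carlier, Jimenez, and Santambrogio \cite{CJS} extended them from networks to domains of $\R^d$. It is observed in \cite{MS} that minimal-time MFGs are a time-dependent counterpart of these equilibria. The purpose of the present paper is to derive the continuous static model from the game. This requires an estimate that holds for all equilibria and survives the local limit.

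The estimate comes from a conservation law. Let $w=1+\partial_t\varphi$ be the derivative of the arrival time with respect to the departure time. Differentiating the last equation of \eqref{Local} in time gives, formally, $(\partial_t+v\cdot\nabla)\log w=\partial_t\log g(\rho)$, and hence
\[
\partial_t\big(\rho\log w+P(\rho)\big)+\diverg(\rho v\log w)=\mu_t\log w,\qquad P'(\rho)=-\rho g'(\rho)/g(\rho).
\]
There is no flux through the exit, where $w=1$. We show that the integral of this law holds exactly for nonlocal games that are \emph{reciprocal}: the relative slowdown caused at $x$ by an agent at $y$ equals the one caused at $y$ by an agent at $x$. Examples are $K=\exp(-\chi*m)$ with $\chi$ even and, for a general law $g$, the geometric mean
\begin{equation}\label{Keps}
K_\eps(m,\cdot)=\exp\big(\chi_\eps*\log g(\chi_\eps*m)\big).
\end{equation}
Like the speed $g(\chi_\eps*m)$ used in \cite{MS}, this tends to $g(\rho)$ as $\eps\to0$ when $m$ has a continuous density $\rho$.

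We prove three main results, for an arbitrary family of populations with different destinations.
\begin{enumerate}[label=(\roman*)]
\item Theorem \ref{TheoEntropy} is the entropy identity for reciprocal games on a compact geodesic space $X$. If $K\geq K_{\min}>0$ and the demand vanishes outside a bounded time interval, it shows that every equilibrium satisfies
\[
\iint\log w\dd\mu_t\dd t=0,\qquad \iint(w-1-\log w)\dd\mu_t\dd t\leq\frac{\diam X}{2K_{\min}}\Var(\mu),
\]
where $\Var(\mu)$ is the total variation in time of the demand.
\item Theorem \ref{TheoLong} concerns reciprocal games with a constant demand spread over $X$. For every equilibrium with bounded mass, the limits of the speed field as $t\to+\infty$ are stationary. In the two examples above they come from Wardrop equilibria. The flux $\rho g(\rho)$ need not be monotone, and $\chi$ need not be positive definite.
\item Theorem \ref{TheoLimit} concerns \eqref{Keps} in a Lipschitz domain of any dimension, with $g$ nonincreasing and bounded away from zero and $\rho g(\rho)$ increasing. The demand has the form $\nu_{t/T}$, with finite variation, and every population has origins almost everywhere. As $T\to\infty$ and $\eps\to0$, at any relative rate, the speeds and travel times of all equilibria converge in time average to those of the continuous Wardrop equilibrium of the current demand. For a constant demand with a regular Wardrop equilibrium, the mean square error is $O(T^{-1}+\eps^\theta)$ (Theorem \ref{TheoRate}).
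\end{enumerate}
No smallness of the demand and no regularity of a limit solution are assumed in Theorem \ref{TheoLimit}. To our knowledge, it is the first derivation of the continuous Wardrop model from a time-dependent game.

These results have three limitations. They concern a crowd released over time, whereas in \cite{MS} all agents start together. They do not cover the speed $g(\chi*m)$ for a general $g$. Finally, we do not construct solutions of \eqref{Local} for fixed $T$.

The closest earlier work we know is on networks of fluid queues with one origin and one destination. Cominetti, Correa, and Olver \cite{CCO} proved convergence to a steady state by using the objective of the dual static problem as a Lyapunov function; see also \cite{OSV}. Our functional \eqref{Lyap} is inspired by theirs, and also by the entropy that Bramson \cite{Bramson} introduced for first-in first-out networks with fixed routes. For MFGs, turnpike theorems usually rest on monotonicity or small violations of it \cite{CLLP,CP}, and oscillating solutions exist otherwise \cite{Cirant}. A different Lyapunov functional was recently found for discounted potential MFGs \cite{Hofer}. The long-time results of \cite{SM1,Maz} describe a crowd without inflow reaching its targets. The continuous Wardrop model has been derived from static games on fine grids in \cite{BC}. Smoothing a local coupling by a double convolution is a standard device in MFGs; in \eqref{Keps} it is applied to the logarithm of the speed.

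The plan is the following. After the notations of Section \ref{SecNot}, the game and the hypotheses are presented in Section \ref{SecModel}. Section \ref{SecOCP} deals with the control problem of one agent. Existence and the entropy identity are proved in Section \ref{SecEntropy}, the long-time behavior in Section \ref{SecLong}, and the local limit in Section \ref{SecLimit}. Section \ref{SecExamples} contains the periodic examples.

\section{Notations and preliminary definitions}\label{SecNot}

Throughout the paper, $(X,\dist)$ is a compact geodesic metric space. When $X=\overline\Omega$ for a bounded connected Lipschitz open set $\Omega\subset\R^d$, we use the geodesic distance of $\overline\Omega$, which is equivalent to the Euclidean one. The metric derivative of a Lipschitz curve $\gamma$ is denoted by $|\dot\gamma|$. The integral of $\phi$ along a Lipschitz path $\alpha$ with respect to arclength is denoted by $\int_\alpha\phi$.

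We write $|m|$ for the total variation norm of a measure, $\mathcal M$ for the set of finite nonnegative measures on $X$, and $\mathcal M_M=\{m\in\mathcal M\mid |m|\leq M\}$. The space $\Lip(X)$ carries the norm $\|\phi\|_{\Lip}$, the maximum of $\|\phi\|_\infty$ and the Lipschitz constant of $\phi$. The dual norm $\|\cdot\|_*$ metrizes weak convergence on the compact set $\mathcal M_M$. For a family of measures $(\mu_t)_{t\in\R}$, we set $\Var(\mu)=\sup\sum_j|\mu_{t_{j+1}}-\mu_{t_j}|$, the supremum being over finite increasing sequences of times. Finally,
\[
\psi(w)=w-1-\log w\geq0\qquad\text{for }w>0.
\]

\section{The MFG model}\label{SecModel}

Populations are indexed by a compact metric space $A$. Population $a$ has a nonempty closed target $\Gamma_a\subset X$, and $a\mapsto\Gamma_a$ is continuous for the Hausdorff distance. For instance, $A$ may be a single point, or one may take $A=X$ and $\Gamma_a=\{a\}$. We set $Z=A\times X$ and write $z=(a,x)$.

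A \emph{demand} is a Borel family $(\mu_t)_{t\in\R}$ of nonnegative measures on $Z$ such that $\mu_t\leq\mu^*$ for some finite measure $\mu^*$. Agents enter according to $\lambda=\mathrm dt\,\mu_t(\mathrm dz)$ and leave the game when they arrive. The maximal speed is a function $K:\mathcal M\times X\to(0,+\infty)$, and we set $V=-\log K$.

\begin{defi}
A \emph{trip} is a tuple $(a,t_0,t_1,\gamma)$, where $t_0\leq t_1$ and $\gamma:\R\to X$ is Lipschitz, constant on $(-\infty,t_0]$ and on $[t_1,+\infty)$, and satisfies $\gamma(t_1)\in\Gamma_a$. Its \emph{origin} is $(t_0,a,\gamma(t_0))$. Trips are given the product topology, with locally uniform convergence for $\gamma$.

Given a speed field $k:\R\times X\to(0,+\infty)$, a trip is \emph{admissible} if $|\dot\gamma|(t)\leq k(t,\gamma(t))$ almost everywhere. The \emph{value function} $\varphi(t,z)$ is the infimum of $t_1-t_0$ over admissible trips with origin $(t,z)$. Trips attaining it are \emph{optimal}. We set $w=1+\partial_t\varphi$.
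\end{defi}

\begin{defi}
A measure $Q$ on trips is an \emph{equilibrium} if the law of the origin under $Q$ is $\lambda$, the measures
\begin{equation}\label{Defm}
m_t=\int\one_{t_0\leq t<t_1}\,\delta_{\gamma(t)}\dd Q
\end{equation}
have uniformly bounded mass, and $Q$-almost every trip is optimal for $k(t,x)=K(m_t,x)$.
\end{defi}

The bound on the mass excludes gridlock. It follows from the other conditions when $K$ is bounded away from zero or $\lambda$ is finite.

\begin{defi}
Let $\mu$ be a finite measure on $Z$, and let $R$ be a measure on trips whose origin has law $\delta_0\otimes\mu$. Set $m_R=\int\int_0^{t_1}\delta_{\gamma(t)}\dd t\dd R$. We call $R$ a \emph{Wardrop equilibrium} for $\mu$ if $m_R$ is finite and $R$-almost every trip is optimal for the time-independent field $K(m_R,\cdot)$, called its \emph{speed field}.
\end{defi}

The assumptions used in the sequel are listed below. Each statement says which of them it needs.

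\begin{hypo}\label{Hyp}\mbox{}
\begin{enumerate}
\item\label{HLip} For every $M$, the map $m\mapsto V(m,\cdot)$ is Lipschitz from $(\mathcal M_M,\|\cdot\|_*)$ to $\Lip(X)$.
\item\label{HMass} There exists $M>0$ such that $|\mu^*|\diam X\leq M\inf_{\mathcal M_M\times X}K$.
\item\label{HRec} (Reciprocity.) There exists $\mathcal F:\mathcal M\to\R$ such that, for all $m,m'\in\mathcal M$,
\[
\mathcal F(m')-\mathcal F(m)=\int_0^1\int_XV\big((1-\theta)m+\theta m',x\big)\dd(m'-m)(x)\dd\theta.
\]
\item\label{HConv} The level sets of $m\mapsto K(m,\cdot)$ are convex.
\item\label{HGeo} One has $X=\overline\Omega$, with $\Omega\subset\R^d$ open, bounded, connected, and Lipschitz, and $K=K_\eps$ is given by \eqref{Keps}. Here $0<\eps\leq1$, $\chi_\eps=\eps^{-d}\chi(\cdot/\eps)$, and $\chi$ is an even Lipschitz probability density supported in the unit ball. The function $g$ is Lipschitz and nonincreasing on $\R_+$, with $\inf g>0$.
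\item\label{HFlux} \ref{HGeo} holds, $r\mapsto rg(r)$ is increasing, and the function $c$ defined on $\R_+$ by $c(rg(r))=1/g(r)$ is Lipschitz.
\end{enumerate}
\end{hypo}

In \ref{HGeo}, convolutions are taken over $\R^d$. In \ref{HFlux}, $c(i)$ is the time per unit length when the traffic intensity is $i$. Every bounded nondecreasing Lipschitz function $c$ with $c(0)>0$ arises in this way. An example is $g(r)=g_0+(1+r)^{-1}$ with $g_0>0$.

\begin{prop}\label{PropExamples}
Hypothesis \ref{Hyp}\ref{HGeo} implies \ref{HLip}--\ref{HConv}. If $X=\overline\Omega$ is as in \ref{HGeo} and $K=\exp(-\chi*m)$ with $\chi\in\mathcal C^{1,1}(\R^d)$ even and bounded, then \ref{HLip}, \ref{HRec}, and \ref{HConv} hold, and so does \ref{HMass} when $|\mu^*|\,\|\chi\|_\infty\diam X\leq1/e$.
\end{prop}

\begin{proof}
Assume \ref{HGeo} and let $F(r)=-\int_0^r\log g$, so that $V(m,\cdot)=\chi_\eps*F'(\chi_\eps*m)$. Since $\|\chi_\eps*(m-m')\|_\infty\leq C_\eps\|m-m'\|_*$ and $F'$ and $\chi_\eps$ are Lipschitz, \ref{HLip} holds. Condition \ref{HMass} follows from $K\geq\inf g$, and \ref{HRec} holds with $\mathcal F(m)=\int_{\R^d}F(\chi_\eps*m)$. Suppose that $V(m,\cdot)=V(m',\cdot)$ and set $r=\chi_\eps*m$, $r'=\chi_\eps*m'$. Integrating against $m-m'$ gives $\int(F'(r)-F'(r'))(r-r')=0$. As $F'$ is monotone, it takes the same value at $r$, at $r'$, and in between. This proves \ref{HConv}.

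In the second case $V$ is linear in $m$, and $\chi$ and $\nabla\chi$ are Lipschitz. One takes $\mathcal F(m)=\frac12\int\chi*m\dd m$ and $M=1/\|\chi\|_\infty$.
\end{proof}

\section{Preliminary study of the optimal control problem}\label{SecOCP}

In this section, $k:\R\times X\to[k_0,k_1]$ is Borel and $\Lambda$-Lipschitz in $x$, with $k_0>0$. We set
\begin{equation}\label{Constants}
\tau=\frac{\diam X}{k_0},\qquad C_0=\frac{k_1}{k_0}\exp\Big(\frac{\Lambda k_1\tau}{k_0}\Big).
\end{equation}
The first result is a variant of those in \cite[Section 4.1]{MS}. We need its constants to be independent of the regularity of $k$ in time.

\begin{prop}\label{PropValue}\mbox{}
\begin{enumerate}
\item\label{Va} Optimal trips exist for every origin. They last at most $\tau$ and satisfy $|\dot\gamma|(t)=k(t,\gamma(t))$ almost everywhere in $(t_0,t_1)$.
\item\label{Vb} The function $\varphi$ is Lipschitz in $(t,x)$ and continuous in $a$, with moduli that depend on $k$ only through $k_0,k_1,\Lambda$. Moreover, $C_0^{-1}\leq w\leq C_0$.
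\item\label{Vc} If $k_n$ satisfy the same bounds and converge locally uniformly to $k$, then their value functions converge locally uniformly to $\varphi$. Every limit of trips optimal for $k_n$ is optimal for $k$.
\end{enumerate}
\end{prop}

\begin{proof}
Following a geodesic at speed $k_0$ gives $\varphi\leq\tau$. Admissibility is equivalent to $\dist(\gamma(t),\gamma(t'))\leq\int_t^{t'}k(r,\gamma(r))\dd r$ for all $t<t'$, and this passes to uniform limits. Optimal trips therefore exist by the Arzel\`a--Ascoli theorem.

Let $\alpha:[0,\ell]\to X$ be parametrized by arclength and extended by constants. Let $\sigma_t$ solve $\dot\sigma(r)=k(r,\alpha(\sigma(r)))$ with $\sigma(t)=0$, and define $\Theta_\alpha(t)$ by $\sigma_t(\Theta_\alpha(t))=\ell$. An admissible trip that starts at time $t$ and traces $\alpha$ has the form $\alpha\circ\sigma$, with $h=k(\cdot,\alpha\circ\sigma)-\dot\sigma\geq0$. The difference $\delta=\sigma_t-\sigma$ satisfies $\dot\delta=b\delta+h$ with $|b|\leq\Lambda$. Hence $t_1\geq\Theta_\alpha(t)$, with equality only if $h=0$ almost everywhere in $(t,t_1)$. This proves \ref{Va} and shows that
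\begin{equation}\label{MinTheta}
t+\varphi(t,a,x)=\min_\alpha\Theta_\alpha(t),
\end{equation}
where the minimum is over paths from $x$ to $\Gamma_a$. It may be restricted to paths of length at most $k_1\tau$.

Let $t<t'$. At time $t'$, the difference $\sigma_t-\sigma_{t'}$ lies between $k_0(t'-t)$ and $k_1(t'-t)$. At time $\Theta_\alpha(t')$, it equals $\sigma_t(\Theta_\alpha(t'))-\sigma_t(\Theta_\alpha(t))$. By Gronwall's lemma, these two values differ by a factor at most $e^{\Lambda\ell/k_0}$. The difference quotients of $\Theta_\alpha$ thus lie in $[C_0^{-1},C_0]$, and so do those of the minimum \eqref{MinTheta}. Next, $\varphi(t,a,x)\leq h+\varphi(t+h,a,y)$ with $h=\dist(x,y)/k_0$. Also, replacing $a$ by $a'$ changes $\varphi$ by at most $k_0^{-1}$ times the Hausdorff distance between the targets. This proves \ref{Vb}.

In \ref{Vc}, limits of admissible trips are admissible, which gives $\liminf\varphi_n\geq\varphi$. The functions $\Theta_\alpha$ converge by Gronwall's lemma, which gives $\limsup\varphi_n\leq\varphi$. Both claims then follow from the equicontinuity in \ref{Vb}.
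\end{proof}

The next result computes $w$ along an optimal trip.

\begin{prop}\label{PropRedshift}
Assume in addition that $t\mapsto V_t=-\log k(t,\cdot)$ is Lipschitz with values in $\Lip(X)$. For almost every $t$, the quotient $(V_{t+h}-V_t)/h$ converges uniformly on $X$ as $h\to0$ to a function $\dot V_t$, which is bounded uniformly in $t$. If an optimal trip has origin $(t_0,z)$ and $\varphi(\cdot,z)$ is differentiable at $t_0$, then
\begin{equation}\label{Redshift}
\log w(t_0,z)=\int_{t_0}^{t_1}\dot V_t(\gamma(t))\dd t.
\end{equation}
\end{prop}

\begin{proof}
The quotients are bounded in $\Lip(X)$. For $t$ outside a null set $N$, they converge on a fixed countable dense subset of $X$, and hence uniformly.

Let $\alpha$ be the path of the trip and let $\xi=1/k$. Then $\Theta_\alpha(t_0+h)=\theta_h(\ell)$, where $\theta_h'(\sigma)=\xi(\theta_h(\sigma),\alpha(\sigma))$ and $\theta_h(0)=t_0+h$. We have $(\theta_h-\theta_0)'=b_h(\theta_h-\theta_0)$, where $b_h(\sigma)$ is a difference quotient of $\xi(\cdot,\alpha(\sigma))$ at $\theta_0(\sigma)$. The functions $b_h$ are bounded. They converge to $(\xi\dot V)(\theta_0(\sigma),\alpha(\sigma))$ whenever $\theta_0(\sigma)\notin N$, which holds for almost every $\sigma$ because $\theta_0$ is bi-Lipschitz. Dominated convergence and the change of variables $t=\theta_0(\sigma)$ give
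\[
\Theta_\alpha'(t_0)=\exp\int_{t_0}^{t_1}\dot V_t(\gamma(t))\dd t.
\]
By \eqref{MinTheta}, $\Theta_\alpha(t)\geq t+\varphi(t,z)$ with equality at $t_0$. The two derivatives at $t_0$ therefore agree.
\end{proof}

\section{Existence of equilibria and the entropy identity}\label{SecEntropy}

This section proves the following two theorems.

\begin{theo}\label{TheoExist}
Under Hypotheses \ref{Hyp}\ref{HLip} and \ref{HMass}, there exists an equilibrium.
\end{theo}

\begin{theo}\label{TheoEntropy}
Assume Hypotheses \ref{Hyp}\ref{HLip} and \ref{HRec}, and let $Q$ be an equilibrium. Set $V_t=V(m_t,\cdot)$, $\Pi(m)=\int V(m,\cdot)\dd m-\mathcal F(m)$, and
\[
\mathcal H(t)=\Pi(m_t)+\int\one_{t_0\leq t<t_1}\int_t^{t_1}\dot V_r(\gamma(r))\dd r\dd Q.
\]
\begin{enumerate}
\item\label{Ea} The function $\mathcal H$ is well defined and bounded, and for all $t'<t''$,
\begin{equation}\label{Entropy}
\mathcal H(t'')-\mathcal H(t')=\int_{t'}^{t''}\int_Z\log w\dd\mu_t\dd t.
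\end{equation}
\item\label{Eb} If $\mu_t=0$ outside a bounded interval, then
\begin{equation}\label{SumRule}
\int\log w\dd\lambda=0\qquad\text{and}\qquad\int\psi(w)\dd\lambda\leq\frac{\diam X}{2\inf k}\Var(\mu).
\end{equation}
\item\label{Ec} If $\mu_t=\mu$ for $t\geq t_*$, then the bounded function
\begin{equation}\label{Lyap}
\mathcal L(t)=\mathcal H(t)-\int_Z\varphi(t,z)\dd\mu
\end{equation}
satisfies $\mathcal L'=-\int\psi(w)\dd\mu$ almost everywhere in $(t_*,+\infty)$. In particular, $\partial_t\varphi$ belongs to $L^2((t_*,+\infty)\times Z,\mathrm dt\otimes\mu)$.
\end{enumerate}
\end{theo}

\subsection{Regularity in time and existence}

Assume Hypothesis \ref{Hyp}\ref{HLip} and fix $M$. Let $k_0$, $k_1$, and $\Lambda$ be the infimum, the supremum, and a Lipschitz constant in $x$ of $K$ on $\mathcal M_M\times X$, and let $\tau$ and $C_0$ be given by \eqref{Constants}. Let $\mathcal T$ be the set of $k_1$-Lipschitz trips of duration at most $\tau$. Its subsets $\{|t_0|\leq n\}$ are compact. Let $\mathcal Q$ be the set of Radon measures on $\mathcal T$ for which the origin has law $\lambda$ and the law of $t_1$ is at most $C_0|\mu^*|\dd t$.

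\begin{lemm}\label{LemmQ}
Let $k$ satisfy the bounds $k_0,k_1,\Lambda$. If the origin has law $\lambda$ under $Q$ and $Q$-almost every trip is optimal for $k$, then $Q\in\mathcal Q$. For every $Q\in\mathcal Q$, the measures \eqref{Defm} satisfy
\[
|m_t|\leq\tau|\mu^*|,\qquad\|m_{t'}-m_t\|_*\leq(1+C_0+k_1\tau)|\mu^*|\,|t'-t|,
\]
and, for $t'<t''$ and every bounded Borel function $\phi$,
\begin{equation}\label{Edge}
\bigg|\int\one_{t'<t_0\leq t''}\int_{t_0}^{t_1}\phi(t,\gamma(t))\dd t\dd Q-\int_{t'}^{t''}\int\phi\dd m_t\dd t\bigg|\leq2\tau^2|\mu^*|\,\|\phi\|_\infty.
\end{equation}
\end{lemm}

\begin{proof}
For fixed $z$, the set of $t_0$ such that $t_0+\varphi(t_0,z)\in[t,t']$ has length at most $C_0(t'-t)$, by Proposition \ref{PropValue}\ref{Vb}. Since $\lambda\leq\mathrm dt\otimes\mu^*$, this gives the first claim. Agents present at time $t$ entered during $[t-\tau,t]$, which bounds the mass. The three terms of the Lipschitz constant account for entries, arrivals, and motion. Finally, the two integrals in \eqref{Edge} differ only through times in $[t',t'+\tau]\cup[t'',t''+\tau]$.
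\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoExist}]
We follow the fixed point strategy of \cite[Section 5]{MS}. Take $M$ from Hypothesis \ref{Hyp}\ref{HMass}, so that $\tau|\mu^*|\leq M$. The set $\mathcal Q$ is convex. It is compact for vague convergence because $t_0$ and $t_1$ are proper functions on $\mathcal T$. For $Q\in\mathcal Q$, the field $k^Q(t,x)=K(m_t,x)$ satisfies the bounds $k_0,k_1,\Lambda$. The sets $\{t_0=t\}$ and $\{t_1=t\}$ are $Q$-negligible, so $Q\mapsto m_t$ is continuous. By Lemma \ref{LemmQ}, $k^Q$ then depends continuously on $Q$ for locally uniform convergence.

Let $\mathcal B(Q)$ be the convex set of measures whose origin has law $\lambda$ and which are concentrated on the closed set of trips optimal for $k^Q$. It is nonempty by measurable selection, and it lies in $\mathcal Q$ by Lemma \ref{LemmQ}. The same argument with the constant field $k_0$ shows that $\mathcal Q\neq\emptyset$. The graph of $\mathcal B$ is closed by Proposition \ref{PropValue}\ref{Vc}, since each point in the support of a vague limit is a limit of points in the supports. The Kakutani--Fan--Glicksberg theorem gives $Q\in\mathcal B(Q)$, and $Q$ is an equilibrium.
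\end{proof}

\subsection{The entropy identity}

\begin{proof}[Proof of Theorem \ref{TheoEntropy}]
Take $M=\sup_t|m_t|$. By Lemma \ref{LemmQ} and Hypothesis \ref{Hyp}\ref{HLip}, $t\mapsto V_t$ is Lipschitz with values in $\Lip(X)$. Hence Proposition \ref{PropRedshift} applies, and $\mathcal H$ is well defined and bounded.

For $m,m'\in\mathcal M_M$ and $m^\theta=(1-\theta)m+\theta m'$, reciprocity gives
\[
\Pi(m')-\Pi(m)=\int\big(V(m')-V(m)\big)\dd m+\int_0^1\int\big(V(m')-V(m^\theta)\big)\dd(m'-m)\dd\theta.
\]
The last term is $O(\|m'-m\|_*^2)$. Therefore $t\mapsto\Pi(m_t)$ is Lipschitz, and
\begin{equation}\label{DPi}
\frac{\mathrm d}{\mathrm dt}\Pi(m_t)=\int\dot V_t\dd m_t\quad\text{for almost every }t.
\end{equation}
For a given trip, the function $E(t)=\one_{t_0\leq t<t_1}\int_t^{t_1}\dot V_r(\gamma(r))\dd r$ satisfies
\[
E(t'')-E(t')=\one_{t'<t_0\leq t''}\int_{t_0}^{t_1}\dot V_r(\gamma(r))\dd r-\int_{t'}^{t''}\one_{t_0\leq r<t_1}\dot V_r(\gamma(r))\dd r.
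\]
Since $\lambda\leq\mathrm dt\otimes\mu^*$, the function $\varphi(\cdot,z)$ is differentiable at $t_0$ for $\lambda$-almost every $(t_0,z)$. Thus \eqref{Redshift} holds for $Q$-almost every trip. Integrating the last display with respect to $Q$ and using \eqref{DPi} gives \eqref{Entropy}.

In case \ref{Eb}, $m_t=0$ and $\mathcal H(t)=\Pi(0)$ for large $|t|$, so $\int\log w\dd\lambda=0$. Since $0\leq\varphi\leq\bar\tau:=\diam X/\inf k$,
\[
\int\psi(w)\dd\lambda=\int\partial_t\varphi\dd\lambda=\lim_{h\searrow0}\frac1h\int_\R\int_Z\Big(\varphi-\frac{\bar\tau}2\Big)\dd(\mu_{t-h}-\mu_t)\dd t\leq\frac{\bar\tau}2\Var(\mu).
\]
In case \ref{Ec}, \eqref{Entropy} gives $\mathcal L'=\int(\log w-\partial_t\varphi)\dd\mu=-\int\psi(w)\dd\mu$. The last assertion follows because $\psi(w)\geq(w-1)^2/(2C_0^2)$ on $[C_0^{-1},C_0]$.
\end{proof}

\section{Long-time behavior}\label{SecLong}

Theorem \ref{TheoEntropy} controls $\partial_t\varphi$ only where agents enter. We say that a measure $\mu$ on $Z$ is \emph{spread} if the union over $a\in A$ of the open sets
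\[
O_a=\operatorname{int}\{x\in X\setminus\Gamma_a\mid(a,x)\in\supp\mu\}
\]
is dense in $X$. It is enough that one population, of arbitrarily small size and with a nowhere dense target, has origins everywhere.

\begin{theo}\label{TheoLong}
Assume Hypotheses \ref{Hyp}\ref{HLip} and \ref{HRec}, and let $\mu_t=\mu$ for $t\geq t_*$, with $\mu$ spread. Let $Q$ be an equilibrium.
\begin{enumerate}
\item\label{La} Every sequence $t_n\to+\infty$ has a subsequence along which $k(t_n+t,x)\to\bar k(x)$ and $\varphi(t_n+t,z)\to\bar\varphi(z)$ locally uniformly. The limits do not depend on $t$, and $\bar\varphi$ is the value function of $\bar k$.
\item\label{Lb} Under Hypothesis \ref{Hyp}\ref{HConv}, $\bar k$ is the speed field of a Wardrop equilibrium for $\mu$.
\item\label{Lc} Under Hypothesis \ref{Hyp}\ref{HFlux}, all Wardrop equilibria for $\mu$ have the same speed field. Hence $k(t,\cdot)$ and $\varphi(t,\cdot)$ converge uniformly as $t\to+\infty$, to limits that do not depend on $Q$.
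\end{enumerate}
\end{theo}

\begin{proof}
\ref{La} By Lemma \ref{LemmQ}, we may assume that $m_{t_n+t}\to m^\infty_t$ locally uniformly in $t$. Let $k_\infty(t,\cdot)=K(m_t^\infty,\cdot)$, and let $\varphi_\infty$ be its value function. Then $\varphi(t_n+\cdot,\cdot)\to\varphi_\infty$ by Proposition \ref{PropValue}\ref{Vc}. By Theorem \ref{TheoEntropy}\ref{Ec}, $\varphi_\infty(\cdot,z)$ is constant for $\mu$-almost every $z$, and by continuity for every $z\in\supp\mu$.

Fix $a$ and write $\varphi_\infty(t,a,y)=\phi(y)$ for $y\in O_a$. We claim that, for $x\in O_a$ and every $t$,
\begin{equation}\label{Slope}
\frac1{k_\infty(t,x)}=\limsup_{y\to x}\frac{\phi(x)-\phi(y)}{\dist(x,y)}.
\end{equation}
Starting at time $t$, a geodesic from $x$ to $y$ is traveled at full speed in a time $h=(1/k_\infty(t,x)+o(1))\dist(x,y)$, and $\phi(x)\leq h+\phi(y)$. Conversely, if $\gamma$ is optimal from $(t,a,x)$ and $y=\gamma(t+h)$ with $h>0$ small, then $\phi(x)-\phi(y)\geq h$ and $\dist(x,y)\leq(k_\infty(t,x)+o(1))h$. This proves \eqref{Slope}. So $k_\infty$ does not depend on $t$ on a dense subset of $X$, and hence on all of $X$.

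\ref{Lb} Fix $\ell>0$. Restrict $Q/\ell$ to the trips with $t_n<t_0\leq t_n+\ell$, and translate each of them in time so that it starts at $0$. For large $n$, this gives a measure on the compact set $\mathcal T\cap\{t_0=0\}$ whose origin has law $\delta_0\otimes\mu$. Let $R_\ell$ be a cluster point of these measures as $n\to\infty$. By Proposition \ref{PropValue}\ref{Vc}, it is concentrated on trips optimal for $\bar k$. The map $R\mapsto m_R$ is continuous, so \eqref{Edge} gives
\[
\Big\|m_{R_\ell}-\frac1\ell\int_0^\ell m^\infty_t\dd t\Big\|_*\leq\frac{2\tau^2|\mu^*|}\ell.
\]
The average in this formula belongs to the closed convex set $\{m\mid K(m,\cdot)=\bar k\}$. Any cluster point of $R_\ell$ as $\ell\to\infty$ is therefore a Wardrop equilibrium with speed field $\bar k$.

\ref{Lc} Consider two Wardrop equilibria, with measures $m$, $m'$, speed fields $k$, $k'$, and value functions $\varphi$, $\varphi'$. Set $r=\chi_\eps*m$, $i=rg(r)$, and $p=c(i)=1/g(r)$, and define $r'$, $i'$, $p'$ in the same way. Measuring the paths of the first equilibrium with the speed $k'$, we get
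\[
\int p'i'=|m'|=\int\varphi'\dd\mu\leq\int\frac k{k'}\dd m\leq\int\chi_\eps*\frac{p'}p\dd m=\int p'i.
\]
The second inequality is Jensen's, applied to $k/k'=\exp(\chi_\eps*\log(p'/p))$. Adding the symmetric inequality gives $\int(c(i)-c(i'))(i-i')\leq0$. Thus $p=p'$ and $k=k'$. Convergence follows from \ref{La}, \ref{Lb}, and Proposition \ref{PropExamples}.
\end{proof}

\section{The local limit}\label{SecLimit}

We assume Hypothesis \ref{Hyp}\ref{HFlux} throughout this section. Let $c_0=c(0)$, $c_1=\sup c$, and $\tau=c_1\diam X$, and let $L>0$ be a Lipschitz constant of $c$. None of these numbers depends on $\eps$. Set
\[
H(i)=\int_0^ic,\qquad H^*(p)=\sup_{i\geq0}\big(ip-H(i)\big).
\]
The function $H^*$ is convex and nonnegative, and $H(i)+H^*(c(i))=ic(i)$. For $i\geq0$ and $p\geq c_0$, the number $i+(p-c(i))/L$ is nonnegative. Using it as a competitor in the supremum gives
\begin{equation}\label{Young}
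H(i)+H^*(p)-ip\geq\frac1{2L}\big(p-c(i)\big)^2.
\end{equation}

\subsection{The continuous Wardrop equilibrium}

Let $\nu$ be a finite measure on $Z$, and let $\nu^A$ be its marginal on $A$. A \emph{routing} of $\nu$ is a measure $R$ on pairs $(a,\alpha)$, where $\alpha:[0,1]\to\overline\Omega$ is Lipschitz and $\alpha(1)\in\Gamma_a$, such that $z=(a,\alpha(0))$ has law $\nu$ and the length of $\alpha$ is integrable. Its \emph{intensity} is the measure $I_R$ on $Z$ defined by $\int\phi\dd I_R=\int\int_\alpha\phi(a,\cdot)\dd R$. We write $i_R$ for the marginal of $I_R$ on $\overline\Omega$, and we call $R$ \emph{diffuse} if $I_R\ll\nu^A\otimes\mathrm dx$. The static problem of \cite{CJS} is
\begin{equation}\label{Beckmann}
B(\nu)=\inf\Big\{\int_\Omega H(i_R)\dd x\;\Big|\;R\text{ is a routing of }\nu,\ i_R\ll\mathrm dx\Big\}.
\end{equation}

Let $\mathcal C$ be the convex set of continuous functions $\zeta:\overline\Omega\to c(\R_+)$. For such a function, $H^*(\zeta)$ is bounded. Let $d_\zeta(a,x)$ be the minimum of $\int_\alpha\zeta$ over paths from $x$ to $\Gamma_a$, and set
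\[
J_\nu(\zeta)=\int d_\zeta\dd\nu-\int_\Omega H^*(\zeta)\dd x,\qquad G(R,\zeta)=\int_\Omega H(i_R)\dd x-J_\nu(\zeta).
\]
The duality below is known for superlinear $H$ \cite{CJS,BCPS}. Here $H$ grows linearly and the infimum \eqref{Beckmann} may not be attained, so we give a proof.

\begin{prop}\label{PropStatic}\mbox{}
\begin{enumerate}
\item\label{Sa} One has $B(\nu)=\sup_{\mathcal C}J_\nu$, and the infimum \eqref{Beckmann} may be restricted to diffuse routings.
\item\label{Sb} There exist $\bar\xi:\Omega\to[c_0,c_1]$ and $\bar\varphi\in\mathcal C(\supp\nu)$ such that, for every maximizing sequence $(\zeta_n)$ of $J_\nu$, one has $\zeta_n\to\bar\xi$ in $L^2(\Omega)$ and $d_{\zeta_n}\to\bar\varphi$ uniformly on $\supp\nu$. For $\zeta\in\mathcal C$ and every routing $R$ with $i_R\ll\mathrm dx$,
\begin{gather}
\frac1{2L}\|\zeta-\bar\xi\|_{L^2}^2\leq B(\nu)-J_\nu(\zeta),\label{StabDual}\\
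\frac1{2L}\|c(i_R)-\bar\xi\|_{L^2}^2+\int\Big|\int_\alpha\bar\xi-\bar\varphi(z)\Big|\dd R\leq\int_\Omega H(i_R)-B(\nu).\label{StabPrimal}
\end{gather}
\item\label{Sc} Among measures with a given support, $(\bar\xi,\bar\varphi)$ depends continuously on $\nu$ for the total variation norm.
\end{enumerate}
\end{prop}

We call $(\bar\xi,\bar\varphi)$ the \emph{continuous Wardrop equilibrium} of $\nu$. If $R$ attains \eqref{Beckmann}, then \eqref{StabPrimal} says that $\bar\xi=c(i_R)$ and that almost every path used from $z$ takes the time $\bar\varphi(z)$. This is Wardrop's principle in the form given in \cite{CJS}.

\begin{proof}
Since $\int\zeta i_R=\int\int_\alpha\zeta\dd R$ and $\int_\alpha\zeta\geq d_\zeta(z)$, inequality \eqref{Young} gives
\begin{equation}\label{Gap}
\frac1{2L}\|c(i_R)-\zeta\|_{L^2}^2+\int\Big|\int_\alpha\zeta-d_\zeta(z)\Big|\dd R\leq G(R,\zeta).
\end{equation}
In particular, $B^*:=\sup_{\mathcal C}J_\nu\leq B(\nu)$.

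\ref{Sa} Let $\mathcal R$ be the compact convex set of routings concentrated on $(\tau/c_0)$-Lipschitz paths. By measurable selection of minimizing paths, $\int d_\zeta\dd\nu=\min_{\mathcal R}\int\zeta\dd i_R$. The expression $\int\zeta\dd i_R-\int H^*(\zeta)$ is affine and lower semicontinuous in $R$, and concave in $\zeta$. The minimax theorem \cite{Fan} therefore provides $R^*\in\mathcal R$ such that
\begin{equation}\label{Minimax}
\int\zeta\dd i_{R^*}\leq B^*+\int_\Omega H^*(\zeta)\qquad\text{for all }\zeta\in\mathcal C.
\end{equation}

A Lipschitz domain has a smooth vector field uniformly transversal to its boundary (see, e.g., \cite{HMT}). Hence there exists $b\in\mathcal C^\infty_c(\R^d,\R^d)$ such that $\Phi_y(x)=x+\delta(b(x)+y)$ belongs to $\Omega$ for all $x\in\overline\Omega$, all $|y|\leq1$, and all small $\delta>0$. Take $y$ uniformly distributed in the unit ball, and write $\mathbb E$ for the expectation. Replace each path $\alpha$ of $R^*$ by the concatenation of three pieces: the segment from $\alpha(0)$ to $\Phi_y(\alpha(0))$, the path $\Phi_y\circ\alpha$, and the segment from $\Phi_y(\alpha(1))$ to $\alpha(1)$. For fixed $\alpha$, every point of the new path other than its endpoints is uniformly distributed in a ball. The resulting routing is therefore diffuse. Let $j$ be the density of its intensity on $\Omega$.

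The segments have length $O(\delta)$, and $D\Phi_y=\mathrm{Id}+O(\delta)$. For $\zeta\in\mathcal C$, the function $\tilde\zeta=\mathbb E[\zeta\circ\Phi_y]$ belongs to $\mathcal C$. By \eqref{Minimax}, Jensen's inequality, and a change of variables,
\[
\int_\Omega\zeta j\leq\int\tilde\zeta\dd i_{R^*}+C\delta\leq B^*+(1+C\delta)\int_\Omega H^*(\zeta)+C\delta,
\]
with $C$ independent of $\zeta$ and $\delta$. By bounded pointwise approximation, the inequality between the extreme terms also holds for $\zeta=c(\min\{j/(1+C\delta),n\})$. Letting $n\to\infty$ gives $\int H(j/(1+C\delta))\leq B^*+C\delta$. Since $H$ is Lipschitz, $\int H(j)\leq B^*+O(\delta)$.

\ref{Sb} Let $(R_n)$ be minimizing and $(\zeta_n)$ maximizing. By \eqref{Gap} and \ref{Sa}, $\|c(i_{R_n})-\zeta_{n'}\|_{L^2}\to0$ as $n,n'\to\infty$. The two sequences thus have a common limit $\bar\xi$, which does not depend on them, and \eqref{StabDual} follows from \eqref{Gap}. For fixed $R$, bounded convergence gives $\int|\zeta_n-\bar\xi|i_R\to0$. Hence, by \eqref{Gap},
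\[
\limsup_{n\to\infty}\int\Big|\int_\alpha\bar\xi-d_{\zeta_n}(z)\Big|\dd R\leq\int_\Omega H(i_R)-B(\nu).
\]
The right-hand side can be made arbitrarily small, so $(d_{\zeta_n})$ is a Cauchy sequence in $L^1(\nu)$. Interlacing two maximizing sequences shows that its limit $\bar\varphi$ does not depend on the sequence. The convergence is uniform on $\supp\nu$ because the functions $d_\zeta$ are equicontinuous. Passing to the limit in \eqref{Gap} gives \eqref{StabPrimal}.

\ref{Sc} Let $\nu_n\to\nu$. Choose $\zeta_n\in\mathcal C$ that is $1/n$-optimal for $J_{\nu_n}$ and such that $(\zeta_n,d_{\zeta_n})$ is within $1/n$ of the equilibrium of $\nu_n$. Since $|J_{\nu_n}-J_\nu|\leq\tau|\nu_n-\nu|$, this sequence is maximizing for $J_\nu$, and \ref{Sb} applies.
\end{proof}

\subsection{Convergence of equilibria}

We can now state the main result of the paper.

\begin{theo}\label{TheoLimit}
Assume Hypothesis \ref{Hyp}\ref{HFlux}. Let $(\nu_s)_{s\in\R}$ be a demand that vanishes outside $[0,1]$ and satisfies $\Var(\nu)<\infty$. Assume that, for $s\in(0,1)$, all the measures $\nu_s$ are equivalent to one measure $\mu$ such that
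\begin{equation}\label{Everywhere}
\mu^A\otimes\mathrm dx|_\Omega\ll\mu.
\end{equation}
Let $(\bar\xi_s,\bar\varphi_s)$ be the continuous Wardrop equilibrium of $\nu_s$. For $T>0$ and $\eps\in(0,1]$, take any equilibrium of the game with speed $K_\eps$ and demand $\mu_t=\nu_{t/T}$. Then, as $T\to\infty$ and $\eps\to0$,
\begin{equation}\label{MainLimit}
\int_0^1\Big(\Big\|\frac1{k(sT,\cdot)}-\bar\xi_s\Big\|^2_{L^2(\Omega)}+\big\|\varphi(sT,\cdot)-\bar\varphi_s\big\|_{L^1(\nu_s)}\Big)\dd s\longrightarrow0.
\end{equation}
Assume moreover that $g$ is strictly decreasing and that, for almost every $s$, the infimum $B(\nu_s)$ is attained, with intensity $\bar\imath_s$. Then $\chi_\eps*m_{sT}\to\bar\imath_s\,c(\bar\imath_s)$ in $L^1((0,1)\times\R^d)$.
\end{theo}

Condition \eqref{Everywhere} says that each population has a positive density of origins almost everywhere. An arbitrarily large part of the demand may still be concentrated on doors or at points. Under further assumptions, we also obtain a rate.

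\begin{theo}\label{TheoRate}
Assume Hypothesis \ref{Hyp}\ref{HFlux} and let $\mu_t=\one_{[0,T]}(t)\,\mu$. Suppose that $\mu$ has a diffuse routing $R$ such that $I_R\leq N\mu$ and $i_R\leq N$ for some $N$, the function $\bar\xi=c(i_R)$ is H\"older continuous on $\overline\Omega$ with exponent $\theta\in(0,1]$, and $R$-almost every path attains $d_{\bar\xi}$. Then every equilibrium satisfies
\[
\frac1T\int_0^T\Big\|\frac1{k(t,\cdot)}-\bar\xi\Big\|_{L^2(\Omega)}^2\dd t\leq C\Big(\frac1T+\eps^\theta\Big),
\]
with $C$ independent of $T$, $\eps$, and the equilibrium.
\end{theo}

These assumptions hold with $\theta=1$, for instance, for a uniform demand in a cube with one face as the exit.

Both theorems rest on one inequality. Given an equilibrium, set
\[
r_t=\chi_\eps*m_t,\qquad i_t=r_tg(r_t),\qquad p_t=c(i_t),\qquad\xi_t=\frac1{k(t,\cdot)}=\exp(\chi_\eps*\log p_t).
\]
Outside the $\eps$-neighborhood $\Omega_\eps$ of $\Omega$, one has $i_t=0$ and $p_t=c_0$. We extend each $\zeta\in\mathcal C$ continuously to $\R^d$ with the same range, and we set $\zeta_\eps=\exp(\chi_\eps*\log\zeta)$.

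\begin{prop}\label{PropWindow}
Let $Q$ be an equilibrium, $R$ a diffuse routing of a finite measure $\nu$, and $\zeta\in\mathcal C$. Set
\begin{align*}
\Delta(t)&=\frac1{2L}\|p_t-\zeta\|_{L^2(\Omega_\eps)}^2+\int\Big|\int_\alpha w(t,a,\cdot)\,\xi_t-\varphi(t,z)\Big|\dd R,\\
e_\eps&=\int_{\Omega_\eps\setminus\Omega}H^*(\zeta)\dd x+\int|d_\zeta-d_{\zeta_\eps}|\dd\nu.
\end{align*}
Then $e_\eps\to0$ as $\eps\to0$ and, with $C_1=2\tau^2|\mu^*|(1+c_1/c_0)$, for all $t'<t''$,
\begin{equation}\label{Window}
\int_{t'}^{t''}\Delta\dd t\leq C_1+\int_{t'}^{t''}\Big(G(R,\zeta)+e_\eps+2\tau|\mu_t-\nu|+\int(w-1)\xi_t\dd I_R\Big)\dd t.
\end{equation}
\end{prop}

\begin{proof}
The first claim holds because $\zeta_\eps\to\zeta$ uniformly on $\overline\Omega$ and $|\Omega_\eps\setminus\Omega|=O(\eps)$.

\emph{Step 1: static paths in the dynamic speed field.} The arrival time $t+\varphi$ cannot decrease along an admissible curve. Thus $|\nabla_x\varphi|\leq w\xi_t$ wherever $\varphi(\cdot,a,\cdot)$ is differentiable in $\R\times\Omega$. Since $R$ is diffuse, this holds $\mathrm dt\otimes I_R$-almost everywhere. By the chain rule, for almost every $t$ and $R$-almost every path,
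\[
\varphi(t,z)=\varphi(t,a,\alpha(0))-\varphi(t,a,\alpha(1))\leq\int_\alpha w(t,a,\cdot)\,\xi_t.
\]
The second term of $\Delta(t)$ therefore equals $\int w\xi_t\dd I_R-\int\varphi(t,\cdot)\dd\nu$. By Jensen's inequality, $\xi_t\leq\chi_\eps*p_t$ and $\int H(\chi_\eps*i_R)\leq\int H(i_R)$. Hence
\[
\int_\Omega\xi_t\,i_R\leq\int_{\Omega_\eps}p_t\,(\chi_\eps*i_R)\leq\int_{\Omega_\eps}H^*(p_t)+\int_\Omega H(i_R).
\]
We bound the first term of $\Delta(t)$ by \eqref{Young}. We also use $H(i_t)+H^*(p_t)=r_t$, whose integral is $|m_t|$. This yields
\begin{equation}\label{Brackets}
\begin{split}
\Delta(t)\leq{}&\Big[|m_t|-\int\varphi(t,\cdot)\dd\nu\Big]+\Big[\int d_{\zeta_\eps}\dd\nu-\int_{\Omega_\eps}\zeta i_t\Big]\\
&+G(R,\zeta)+e_\eps+\int(w-1)\xi_t\dd I_R.
\end{split}
\end{equation}

\emph{Step 2: dynamic paths in the static metric.} Almost every trip of $Q$, with origin $(t_0,z)$, satisfies
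\[
\varphi(t_0,z)=t_1-t_0,\qquad d_{\zeta_\eps}(z)\leq\int_{t_0}^{t_1}(\zeta_\eps k)(t,\gamma(t))\dd t.
\]
Jensen's inequality gives $\zeta_\eps k\leq\chi_\eps*(\zeta/p_t)$, and so $\int\zeta_\eps k\dd m_t\leq\int\zeta r_t/p_t=\int\zeta i_t$. Apply \eqref{Edge} with $\phi=1$ and with $\phi=\zeta_\eps k$. This shows that, if $\nu$ is replaced by $\mu_t$, the sum of the two brackets in \eqref{Brackets} has integral at most $C_1$ over $[t',t'']$. Since $0\leq\varphi,d_{\zeta_\eps}\leq\tau$, this replacement costs at most $2\tau|\mu_t-\nu|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoLimit}]
Consider a sequence of equilibria with $T=T_n\to\infty$ and $\eps=\eps_n\to0$. We omit the index $n$ where possible.

\emph{Step 1: the factor $w$ tends to $1$.} Let $W_n(s,z)=w(sT,z)$. By \eqref{SumRule},
\[
\int_0^1\int\psi(W_n)\dd\nu_s\dd s\leq\frac{\tau\Var(\nu)}{2T},
\]
so $W_n\to1$ in measure for $\mathrm ds\,\nu_s(\mathrm dz)$. Let $R$ be a diffuse routing of $\nu_{s_0}$, with $s_0\in(0,1)$. By \eqref{Everywhere}, $\mathrm ds\otimes I_R$ is absolutely continuous with respect to $\mathrm ds\,\nu_s(\mathrm dz)$ on $(0,1)\times Z$. Since $W_n>0$, bounded convergence gives $\int_0^1\int(1-W_n)_+\dd I_R\dd s\to0$. Moreover, $|\int_0^1(W_n-1)\dd s|\leq\tau/T$ for every $z$. Hence
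\begin{equation}\label{WtoOne}
\int_0^1\int|W_n-1|\dd I_R\dd s\longrightarrow0.
\end{equation}

\emph{Step 2: speeds.} Let $s_0\in(0,1)$ be a point at which $s\mapsto\nu_s$ is continuous in total variation. All but countably many points have this property. By Proposition \ref{PropStatic}\ref{Sc}, $s\mapsto(\bar\xi_s,\bar\varphi_s)$ is continuous at $s_0$. For nonnegative functions $F_n$ on $(0,1)$, write
\[
\langle F_n\rangle=\limsup_{h\searrow0}\ \limsup_{n\to\infty}\ \frac1h\int_{s_0}^{s_0+h}F_n(s)\dd s.
\]
If the $F_n$ are uniformly bounded and $\langle F_n\rangle=0$ for almost every $s_0$, then $\int_0^1F_n\to0$. Indeed, every weak-$*$ cluster point of $(F_n)$ then vanishes, by Lebesgue's differentiation theorem.

Take a diffuse routing $R$ of $\nu_{s_0}$ and $\zeta\in\mathcal C$, and write $G=G(R,\zeta)$. By Proposition \ref{PropStatic}\ref{Sa}, $G$ can be made arbitrarily small. Applying \eqref{Window} on $[s_0T,(s_0+h)T]$ and using \eqref{WtoOne}, we obtain
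\begin{equation}\label{DeltaSmall}
\langle\Delta(sT)\rangle\leq G.
\end{equation}
Together with \eqref{StabDual}, this gives $\langle\|p_{sT}-\bar\xi_s\|^2_{L^2(\Omega)}\rangle\leq12LG$. The left-hand side does not depend on $(R,\zeta)$, so it is zero. Thus $p_{sT}\to\bar\xi_s$ in $L^2((0,1)\times\Omega)$. Extend $\bar\xi_s$ by $c_0$ outside $\Omega$. Then $\log p_{sT}-\log\bar\xi_s\to0$ in $L^2((0,1)\times\R^d)$. Convolution with $\chi_\eps$ is a contraction of $L^2$ and converges strongly to the identity, so $\xi_{sT}\to\bar\xi_s$ in $L^2((0,1)\times\Omega)$.

\emph{Step 3: travel times.} By the definition of $\Delta$ and \eqref{StabPrimal},
\[
\|\varphi(sT,\cdot)-\bar\varphi_{s_0}\|_{L^1(\nu_{s_0})}\leq\Delta(sT)+\int|W_n\xi_{sT}-\bar\xi_{s_0}|\dd I_R+G.
\]
By \eqref{WtoOne} and Step 2, the middle term converges in $L^1(\mathrm ds)$ to $\int|\bar\xi_s-\bar\xi_{s_0}|i_R$. The latter tends to $0$ as $s\to s_0$. Hence \eqref{DeltaSmall} yields $\langle\|\varphi(sT,\cdot)-\bar\varphi_s\|_{L^1(\nu_s)}\rangle\leq2G$. The left-hand side is again zero, and \eqref{MainLimit} follows.

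\emph{Step 4: densities.} Under the additional assumptions, $c$ is injective and $\bar\xi_s=c(\bar\imath_s)$. Step 2 then shows that $r_{sT}\to\bar\imath_sc(\bar\imath_s)$ in measure on $(0,1)\times\Omega$. By \eqref{Edge}, Step 3, and \eqref{StabPrimal},
\[
\int_0^1\int_{\R^d}r_{sT}\dd x\dd s=\int_0^1\int\varphi(sT,\cdot)\dd\nu_s\dd s+O\Big(\frac1T\Big)\longrightarrow\int_0^1\int\bar\varphi_s\dd\nu_s\dd s=\int_0^1\int_\Omega\bar\imath_sc(\bar\imath_s)\dd x\dd s.
\]
Scheff\'e's lemma gives the convergence in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoRate}]
Apply \eqref{Window} on $[0,T]$, with $\nu=\mu$ and with $\zeta$ a H\"older extension of $\bar\xi$ having the same range. Then $G(R,\zeta)=0$ and $e_\eps\leq C\eps^\theta$. In the last term of \eqref{Window}, write $\xi_t=\zeta_\eps+(\xi_t-\zeta_\eps)$. The first part contributes
\[
\int\big(\varphi(T,\cdot)-\varphi(0,\cdot)\big)\zeta_\eps\dd I_R\leq\tau c_1|I_R|.
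\]
For every $\kappa>0$ there exists $C_\kappa$ such that $|w-1|\,|y|\leq C_\kappa\psi(w)+\kappa y^2$ for all $w>0$ and $|y|\leq c_1$. This holds because $\psi(w)$ dominates a multiple of $(w-1)^2$ for $w\leq2$, and a multiple of $w-1$ for $w\geq2$. By \eqref{SumRule}, the second part thus contributes at most
\[
C_\kappa N\tau|\mu|+\kappa N\int_0^T\|\xi_t-\zeta_\eps\|_{L^2(\Omega)}^2\dd t.
\]
Now $\|\xi_t-\zeta_\eps\|_{L^2(\Omega)}\leq(c_1/c_0)\|p_t-\zeta\|_{L^2(\Omega_\eps)}$. For small $\kappa$, the last integral is therefore absorbed by the left-hand side of \eqref{Window}. We obtain $\int_0^T\|\xi_t-\zeta_\eps\|_{L^2(\Omega)}^2\dd t\leq C(1+T\eps^\theta)$, and we conclude using $|\zeta_\eps-\bar\xi|\leq C\eps^\theta$.
\end{proof}

\begin{remk}
A Wardrop equilibrium for $K_\eps$, repeated at all starting times, is an equilibrium with $w=1$. Letting $t''-t'\to\infty$ in \eqref{Window} gives $\|p-\zeta\|_{L^2(\Omega_\eps)}^2\leq2L(G(R,\zeta)+e_\eps)$. Hence, for every finite measure $\mu$, the speed fields of these equilibria converge to $1/\bar\xi$ in $L^2(\Omega)$ as $\eps\to0$. Combined with Theorem \ref{TheoLong}\ref{Lc}, this identifies $\lim_{\eps\to0}\lim_{t\to\infty}k(t,\cdot)$ for a constant demand that is only assumed to be spread.
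\end{remk}

\section{Examples}\label{SecExamples}

The two examples below show that Theorem \ref{TheoLong}\ref{La} fails if either reciprocity or the spread of the demand is dropped. In both, $X=[0,1]$, there is one population with target $\{1\}$, and $\mu_t=\mu$ for all $t$. Given $\vartheta>0$, set
\[
q(\sigma)=1+\tfrac12\cos(\vartheta\sigma),\qquad t(\sigma)=\int_0^\sigma q,
\]
and consider the periodic speed field $k(t(\sigma),x)=1/q(\sigma)$. Optimal trips go to the right and satisfy $\mathrm dx/\mathrm d\sigma=1$. The resulting distribution is given by
\begin{equation}\label{Periodic}
\int\phi\dd m_{t(\sigma)}=\int_0^1q(\sigma-y)\int\one_{x+y<1}\,\phi(x+y)\dd\mu(x)\dd y.
\end{equation}
These trips form an equilibrium as soon as $K(m_{t(\sigma)},\cdot)=1/q(\sigma)$ for all $\sigma$.

\subsection{A non-reciprocal game with a spread demand}

Let $\mu=\delta_0+\kappa\,\mathrm dx$ with $\kappa>0$, and let
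\[
K(m,x)=g\Big(\int\eta\dd m\Big),\qquad\eta(y)=\sin^2(\pi y)\big(1+\cos4\pi y\big).
\]
This speed has the form considered in \cite{MS}, with a constant kernel and a cutoff $\eta$. Set $b(y)=\eta(y)+\kappa\int_y^1\eta$ and $\hat b(\vartheta)=\int_0^1b(y)e^{-\mathrm i\vartheta y}\dd y$.

Since $\eta$ is symmetric about $1/2$, the number $e^{\mathrm i\vartheta/2}\hat\eta(\vartheta)$ is real, and $\hat\eta(4\pi)=1/4$. Near $\vartheta=4\pi$, the real part of $\hat\eta$ is thus positive and its imaginary part changes sign. For small $\kappa$ the same is true of $\hat b$, so we can choose $\vartheta$ such that $\hat b(\vartheta)$ is real and positive. Then \eqref{Periodic} gives
\[
\int\eta\dd m_{t(\sigma)}=\hat b(0)+\hat b(\vartheta)\big(q(\sigma)-1\big).
\]
Choose $g$ smooth, decreasing, and bounded away from zero, with $g(\hat b(0)+\hat b(\vartheta)(q-1))=1/q$ for $q\in[1/2,3/2]$. Hypotheses \ref{Hyp}\ref{HLip}, \ref{HMass}, and \ref{HConv} hold and the demand is spread. Yet the speed oscillates forever.

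\subsection{A reciprocal game with a point source}

Let $\mu=\delta_0$ and $\vartheta=2\pi$. Then $m_{t(\sigma)}$ has density $q(\sigma-x)$ and mass $1$, and $\int\cos(2\pi x)\dd m_{t(\sigma)}=(q(\sigma)-1)/2$. Take a smooth function $h$ with $h(y)=\log(1+2y)$ for $|y|\leq1/4$, and let $V$ be the first variation of
\[
\mathcal F(m)=\big(|m|-1\big)\,h\Big(\int\cos(2\pi x)\dd m\Big).
\]
Hypotheses \ref{Hyp}\ref{HLip} and \ref{HRec} hold, and $V(m_{t(\sigma)},\cdot)=\log q(\sigma)$. We thus obtain a periodic equilibrium. Every agent travels for exactly one unit of time, so $w=1$ at the source and the functional \eqref{Lyap} is constant. The oscillation would be felt only by agents entering inside the interval. We do not know whether \eqref{Everywhere} can be removed from Theorem \ref{TheoLimit}.

\begin{thebibliography}{99}

\bibitem{BC} J.-B. Baillon and G. Carlier. From discrete to continuous Wardrop equilibria. \emph{Netw. Heterog. Media}, 7:219--241, 2012.

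\bibitem{BMW} M. Beckmann, C. B. McGuire, and C. B. Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.

\bibitem{BCPS} F. Benmansour, G. Carlier, G. Peyr\'e, and F. Santambrogio. Numerical approximation of continuous traffic congestion equilibria. \emph{Netw. Heterog. Media}, 4:605--623, 2009.

\bibitem{Bramson} M. Bramson. Convergence to equilibria for fluid models of FIFO queueing networks. \emph{Queueing Systems}, 22:5--45, 1996.

\bibitem{CLLP} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions, and A. Porretta. Long time average of mean field games. \emph{Netw. Heterog. Media}, 7:279--301, 2012.

\bibitem{CJS} G. Carlier, C. Jimenez, and F. Santambrogio. Optimal transportation with traffic congestion and Wardrop equilibria. \emph{SIAM J. Control Optim.}, 47:1330--1350, 2008.

\bibitem{Cirant} M. Cirant. On the existence of oscillating solutions in non-monotone mean-field games. \emph{J. Differential Equations}, 266:8067--8093, 2019.

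\bibitem{CP} M. Cirant and A. Porretta. Long time behaviour and turnpike solutions in mildly non-monotone mean field games. arXiv:2101.09965.

\bibitem{CCO} R. Cominetti, J. Correa, and N. Olver. Long-term behavior of dynamic equilibria in fluid queuing networks. \emph{Oper. Res.}, 70:516--526, 2022.

\bibitem{Du} J. Du, S. C. Wong, C.-W. Shu, T. Xiong, M. Zhang, and K. Choi. Revisiting Jiang's dynamic continuum model for urban cities. \emph{Transportation Res. Part B}, 56:96--119, 2013.

\bibitem{DMS} R. Ducasse, G. Mazanti, and F. Santambrogio. Second order local minimal-time mean field games. arXiv:2005.11928.

\bibitem{DM} S. Dweik and G. Mazanti. Sharp semi-concavity in a non-autonomous control problem and $L^p$ estimates in an optimal-exit MFG. arXiv:1812.08714.

\bibitem{Fan} K. Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. U.S.A.}, 39:42--47, 1953.

\bibitem{Hofer} F. H\"ofer. Convergence of potential mean-field games via Lyapunov methods. arXiv:2604.17639.

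\bibitem{HMT} S. Hofmann, M. Mitrea, and M. Taylor. Geometric and transformational properties of Lipschitz domains, Semmes--Kenig--Toro domains, and other classes of finite perimeter domains. \emph{J. Geom. Anal.}, 17:593--647, 2007.

\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6:221--251, 2006.

\bibitem{Hughes} R. L. Hughes. A continuum theory for the flow of pedestrians. \emph{Transportation Res. Part B}, 36:507--535, 2002.

\bibitem{Jiang} Y. Jiang, S. C. Wong, H. W. Ho, P. Zhang, R. Liu, and A. Sumalee. A dynamic traffic assignment model for a continuum transportation system. \emph{Transportation Res. Part B}, 45:343--363, 2011.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

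\bibitem{Maz} G. Mazanti. A note on existence and asymptotic behavior of Lagrangian equilibria for first-order optimal-exit mean field games. arXiv:2410.06073.

\bibitem{MS} G. Mazanti and F. Santambrogio. Minimal-time mean field games. \emph{Math. Models Methods Appl. Sci.}, 29:1413--1464, 2019. arXiv:1804.03246.

\bibitem{OSV} N. Olver, L. Sering, and L. Vargas Koch. Continuity, uniqueness and long-term behavior of Nash flows over time. arXiv:2111.06877.

\bibitem{SM1} S. Sadeghi Arjmand and G. Mazanti. Multi-population minimal-time mean field games. arXiv:2103.12668.

\bibitem{SM2} S. Sadeghi Arjmand and G. Mazanti. Nonsmooth mean field games with state constraints. arXiv:2110.15713.

\bibitem{Wardrop} J. G. Wardrop. Some theoretical aspects of road traffic research. \emph{Proc. Inst. Civil Engineers}, 1:325--362, 1952.

\end{thebibliography}

\section*{Index of notations}

\begin{center}
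\begin{tabular}{lll}
\hline
Notation & Meaning & Section\\
\hline
$\psi$, $\Var$ & $w-1-\log w$; total variation in time & \ref{SecNot}\\
$Z$, $\mu_t$, $\lambda$ & Populations and positions; demand; law of the origins & \ref{SecModel}\\
$K$, $V$, $\mathcal F$ & Maximal speed; $-\log K$; potential of $V$ & \ref{SecModel}\\
$\varphi$, $w$ & Value function; $1+\partial_t\varphi$ & \ref{SecModel}\\
$\Pi$, $\mathcal H$, $\mathcal L$ & Interaction term; entropy; Lyapunov functional & \ref{SecEntropy}\\
$c$, $H$, $H^*$ & Congestion function; its primitive; conjugate of $H$ & \ref{SecLimit}\\
$I_R$, $i_R$ & Intensity of a routing; its marginal in space & \ref{SecLimit}\\
$B$, $J_\nu$, $G$ & Static value; dual functional; duality gap & \ref{SecLimit}\\
$(\bar\xi,\bar\varphi)$ & Continuous Wardrop equilibrium & \ref{SecLimit}\\
\hline
\end{tabular}
\end{center}

\end{document}
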